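\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{enumerate}
\usepackage{fullpage}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\opt}{\texttt{OPT}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\reach}{reach}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\title{Skewed Vector Bin Packing is NP-hard to Approximate\\ within $(1-o(1))\ln d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $d$-Dimensional Vector Bin Packing, items from $[0,1]^d$ have to be distributed among as few bins as possible so that no bin has a load above 1 in any dimension.
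An instance is $\delta$-skewed if no item has two components greater than $\delta$.
Ray \cite{Ray} showed that such instances are NP-hard to approximate within $1+\Omega(\delta^2)$, which left open whether they become easy as $\delta$ tends to 0.

We show that they do not.
For every sufficiently large fixed $d$ and every $\delta>0$, with numbers given in binary, it is NP-hard to achieve an asymptotic approximation ratio of $\ln d-O(\log\log d)$ on $\delta$-skewed instances.
Up to the lower order term, this matches the ratio $1+\ln d+\epsilon$ known for arbitrary instances.

The reduction uses numbers with polynomially many bits, and we show that long numbers are necessary.
For fixed $d$ and $\delta\le\frac{1}{6d}$, a $\delta$-skewed instance whose numbers have $B$ bits can be packed into $6\,\opt+O(B^d)$ bins in polynomial time.

Finally, for $d=2$ we show that an asymptotic ratio below $\frac{600}{599}$ is NP-hard to achieve for every $\delta>0$.
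\end{abstract}

\section{Introduction}
An instance of the $d$-Dimensional Vector Bin Packing problem is a list of items, each of which is a vector in $[0,1]^d$.
A set of items \emph{fits} in a bin if its sum is at most 1 in every component.
The task is to split the list into the smallest possible number $\opt$ of sets that fit.
Throughout, $d$ is a constant and the components are rational numbers written in binary.
An algorithm has asymptotic approximation ratio $\rho$ if it uses at most $\rho\,\opt+o(\opt)$ bins.

An item is \emph{$\delta$-skewed} if at most one of its components exceeds $\delta$, and an instance is $\delta$-skewed if all its items are.
Such items model jobs which need a lot of one resource and very little of the others.
For $\delta=0$ the problem falls apart into $d$ independent instances of Bin Packing, so it has an APTAS.
The question we study is whether any of this survives when $\delta$ is positive but arbitrarily small.

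\subsection{Related Works}
Fernandez de la Vega and Lueker \cite{FL} gave the APTAS for Bin Packing and deduced an asymptotic ratio of $d+\epsilon$ for Vector Bin Packing.
For fixed $d$, Chekuri and Khanna \cite{CK} brought the ratio down to $O(\log d)$, and Bansal, Caprara, and Sviridenko \cite{BCS} to $1+\ln d+\epsilon$.
Kulik, Mnich, and Shachnai \cite{KMS} improved this by a small additive term, and obtained $\frac43+\epsilon$ for $d=2$.

On the hardness side, Woeginger \cite{Woe} stated that there is no APTAS for $d=2$ unless P=NP.
Ray \cite{Ray} found and repaired a gap in that proof, and obtained the lower bound $\frac{600}{599}$.
Sandeep \cite{San} proved a lower bound of $\Omega(\log d)$ for large fixed $d$, by representing hard instances of Set Cover in a bounded number of dimensions.
Neither of these bounds is for skewed instances.

Bansal, Eli\'a\v{s}, and Khan \cite{BEK} observed that skewed items are an obstacle to algorithms based on rounding.
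For Strip Packing with skewed items, G\'alvez et al.\ \cite{Gal} showed that the best ratio is essentially $\frac32$.
For 2-Dimensional Geometric Bin Packing, which has no APTAS unless P=NP \cite{BCKS}, Khan and Sharma \cite{KS} showed that the asymptotic ratio on $\delta$-skewed rectangles tends to 1 with $\delta$.
For skewed vectors, the only lower bound we know of is due to Ray \cite{Ray}: if $\epsilon<\frac1{2500}$ and $\delta>20\sqrt\epsilon$, then a $(1+\epsilon)$-approximation is NP-hard.
This bound vanishes with $\delta$, so it is consistent with a vector analogue of the theorem of Khan and Sharma.

\subsection{Our Results}
Our main result, Theorem~\ref{thm:main}, is that for all sufficiently large fixed $d$ and all $\delta>0$, no polynomial time algorithm has asymptotic ratio $\ln d-O(\log\log d)$ on $\delta$-skewed instances unless P=NP.
Together with \cite{BCS}, this shows that the approximation threshold for skewed instances is $(1+o(1))\ln d$, however small $\delta$ is.
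In particular, it sharpens Sandeep's bound for general instances.

The starting point is that skewed vectors in $d$ dimensions can express the cliques of any graph which has a $d$-track layout.
In Section~\ref{sec:main} we use this, and show that it is hard to cover such a graph by few cliques.
That step needs a form of the PCP theorem in which the constraint graph has a constant number of tracks.
We prove the required form in Section~\ref{sec:pcp}.

The numbers in our reduction have polynomially many bits.
In Section~\ref{sec:short} we show that this cannot be avoided.
If $\delta\le\frac1{6d}$ and all denominators are at most $2^B$, then $6\,\opt+O(B^d)$ bins can be achieved in polynomial time for fixed $d$.
So skewed items do help when the numbers are short.
Lastly, in Section~\ref{sec:two} we remove the dependence on $\delta$ from Ray's bound already for $d=2$.

\subsection{Preliminaries}
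A partial map between linearly ordered sets is \emph{monotone} if it is strictly increasing on its domain.
Products of ordered sets are always ordered lexicographically, so a product of monotone maps is monotone.

A \emph{$d$-track layout} of a graph \cite{DMW} is a partition of its vertices into $d$ possibly empty independent sets, called tracks, each with a linear order.
It is required that no two edges \emph{cross}, i.e., there are no edges $uw$ and $u'w'$ with $u<u'$ on one track and $w'<w$ on another.
We call the layout \emph{monotone} if adjacency between any two tracks is a monotone partial map.

A \emph{2-CSP} over an alphabet $\Sigma$ is a loopless multigraph in which every edge $e$ has ends $e(0),e(1)$ and a relation $\Pi_e\subseteq\Sigma^2$.
An assignment $f$ of letters to the vertices violates $e$ if $(f(e(0)),f(e(1)))\notin\Pi_e$.
We reduce from the following problem.

\begin{theorem}[proved in Section~\ref{sec:pcp}]
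\label{thm:csp}
There are an alphabet $\Sigma$, integers $\Delta,\kappa$, and $\epsilon_0>0$ for which the following is NP-hard.
Given a $\Delta$-regular 2-CSP over $\Sigma$ and a monotone $\kappa$-track layout of it, distinguish the case that it is satisfiable from the case that every assignment violates at least an $\epsilon_0$ fraction of the edges.
\end{theorem}

The main result relies on three known theorems: parallel repetition, the existence of monotone expanders, and the low degree test.

\begin{theorem}[\cite{Raz}]
\label{thm:raz}
If a two-prover one-round game has value at most $1-\epsilon$, then its $k$-fold parallel repetition has value at most $2^{-c_0k}$, where $c_0>0$ depends only on $\epsilon$ and on the number of possible answers.
\end{theorem}

\begin{theorem}[\cite{BY}]
\label{thm:by}
There are constants $D_0$ and $\alpha>0$ such that, for every sufficiently large $n$, one can construct in time polynomial in $n$ monotone partial maps $\psi_1,\dots,\psi_{D_0}$ from $[n]$ to $[n]$ with $|\bigcup_i\psi_i(A)|\ge(1+\alpha)|A|$ for all $A\subseteq[n]$ of size at most $n/2$.
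\end{theorem}

\begin{theorem}[{\cite[Theorem 7]{FS}}]
\label{thm:ldt}
There is a constant $c_1$ with the following property.
Let $\F$ be a finite field with $|\F|\ge c_1D$, let $f:\F^n\to\F$, and for $v,w\in\F^n$ let $g_{v,w}$ be a univariate polynomial of degree at most $D$.
If $\Pr_{t,v,w}[g_{v,w}(t)\ne f(w+tv)]\le\epsilon\le\frac1{16}$, then $f$ differs from some polynomial of total degree at most $D$ on at most a $2\epsilon$ fraction of $\F^n$.
\end{theorem}

\section{The Main Result}
\label{sec:main}
In this section we derive the lower bound from Theorem~\ref{thm:csp}.
We first turn track layouts into skewed items.

\begin{lemma}
\label{lem:embed}
Fix $d\ge2$ and $\delta>0$.
Given a graph with a $d$-track layout, one can compute in polynomial time a $\delta$-skewed item in $[0,1]^d$ for each vertex, such that a set of items fits in a bin if and only if the corresponding vertices form a clique.
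\end{lemma}
\begin{proof}
Fix a positive rational $\lambda\le\min(\delta,1/d)$.
Let $\pos(u)\ge1$ be the rank of the vertex $u$ on its track.
Let $\reach_j(u)$ be the largest rank of a neighbor of $u$ on track $j$, or 0 if there is no such neighbor.
The item of $u$ is
\[
\mathbf u_j=\begin{cases}1-\lambda d\,(2d)^{-\pos(u)}&\text{if $u$ is on track $j$,}\\ \lambda\,(2d)^{-\reach_j(u)}&\text{otherwise.}\end{cases}
\]
It is $\delta$-skewed, and its large component exceeds $\frac12$.
So a set that fits has at most one vertex on each track, and the same is true of a clique.

Let $K$ be any set with at most one vertex on each track.
If $K$ misses track $j$, then its load in dimension $j$ is at most $d\lambda\le1$.
Suppose instead that $w\in K$ is on track $j$.
If $\reach_j(u)\ge\pos(w)$ for all other $u\in K$, then these items contribute less than $\lambda d(2d)^{-\pos(w)}$ together, and the load is at most 1.
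If this fails for some $u$, then $u$ alone contributes at least $2\lambda d(2d)^{-\pos(w)}$, and the load exceeds 1.

Hence $K$ fits if and only if, for all distinct $u,w\in K$, the vertex $u$ has a neighbor $w'\ge w$ on the track of $w$, and $w$ has a neighbor $u'\ge u$ on the track of $u$.
This holds if $u$ and $w$ are adjacent.
It fails otherwise, since then $w'>w$ and $u'>u$, and the edges $uw'$ and $u'w$ would cross.
\end{proof}

It remains to construct graphs with $d$ tracks which are hard to cover by cliques.
The construction is modeled on the reductions to Set Cover in \cite{LY,Fei,Tre}.
The additional points to check are the layout, and that the graph has no useful cliques other than the intended sets.

Take a 2-CSP from Theorem~\ref{thm:csp}, with vertex set $W_0$ and edge set $V_0$. We may assume $|\Sigma|\ge2$.
For an integer $k$ chosen below, put $V=V_0^k$ and $W=W_0^k$. We call the elements of $W$ \emph{sites}.
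For $v\in V$ let $A_v=\Pi_{v_1}\times\dots\times\Pi_{v_k}$, and write each entry of $a\in A_v$ as $a_j=(a_j(0),a_j(1))$.
For $s\in\{0,1\}^k$ define
\[
v(s)=(v_1(s_1),\dots,v_k(s_k))\in W,\qquad a(s)=(a_1(s_1),\dots,a_k(s_k))\in\Sigma^k.
\]
The $2^k$ sites $v(s)$ are distinct.
For each site $w$, the set $N(w)$ of all $v$ with $w=v(s)$ for some $s$ has size $\Delta^k$.
In particular, $2^k|V|=\Delta^k|W|$.

Consider the game in which $v$ and $s$ are uniformly random, the first prover sees $v$ and answers $a$, the second sees $v(s)$ and answers $b$, and they win if $a\in A_v$ and $a(s)=b$.
It is the $k$-fold repetition of the game for $k=1$.
If every assignment violates an $\epsilon_0$ fraction of the edges, then the game for $k=1$ has value at most $1-\epsilon_0/2$.
By Theorem~\ref{thm:raz} the repeated game then has value at most $2^{-c_0k}$, for an absolute constant $c_0$.

Let $k$ be the least integer with $2^{-c_0k}\le1/(4\ln^5d)$, and set
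\[
L=|\Sigma|^k,\qquad R=\lceil32L^2\ln^2d\rceil,\qquad q=R\Delta^k,\qquad m=\lfloor d/\kappa^k\rfloor.
\]
Since $k=O(\log\log d)$, there is an absolute constant $C\ge1$ with $(\ln d)^C\ge4\kappa^k(qL)^2$ for all large $d$. Put
\[
\eta=\frac{C\ln\ln d}{\ln d},\qquad t=(1-\eta)^3\ln d.
\]
We take $d$ so large that $m\ge1$ and $1/\ln d\le\eta\le\frac12$. Then
\begin{equation}
\label{eq:par}
2^{-c_0k}\le\frac{\eta^4}{4t},\qquad R\ge\frac{32tL^2}{\eta}.
\end{equation}

Consider the set of all functions $p:\Sigma^k\to[q]$.
A \emph{slice} is a subset of the form $\{p:p(b)=c\}$, and a \emph{double slice} is the intersection of two different slices.

\begin{observation}
\label{obs:points}
There are functions $p_1,\dots,p_m:\Sigma^k\to[q]$ with the following property.
If a union of slices and double slices misses at least a $d^{\eta-1}/2$ fraction of all functions, then it misses some $p_i$.
\end{observation}
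\begin{proof}
There are $qL$ slices, so there are at most $2^{(qL)^2}$ such unions.
If the $p_i$ are independent and uniform, a given one contains all of them with probability at most $\exp(-md^{\eta-1}/2)$.
As $md^{\eta-1}/2\ge(\ln d)^C/(4\kappa^k)\ge(qL)^2$, the union bound applies.
\end{proof}

These functions depend only on $d$, and we fix them.
For every site $w$ we also fix a bijection $\iota_w:N(w)\times[R]\to[q]$.
Our graph $G$ has vertex set $W\times[m]$.
For $b\in\Sigma^k$ and $c\in[q]$, the set
\[
P(w,b,c)=\{(w,i):p_i(b)=c\}
\]
is a \emph{part} at $w$. Parts with different triples $(w,b,c)$ are regarded as different, so every vertex lies in exactly $L$ parts.
A \emph{corner} at $w$ is the intersection of two different parts at $w$.
For $v\in V$, $a\in A_v$, and $\rho\in[R]$, we form the \emph{block}
\[
S(v,a,\rho)=\bigcup_{s\in\{0,1\}^k}P\bigl(v(s),\,a(s),\,\iota_{v(s)}(v,\rho)\bigr),
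\]
and we say that these $2^k$ parts \emph{belong} to it.
Two distinct vertices are adjacent in $G$ if some block contains both.
For fixed $d$, the graph is computable in polynomial time.

\begin{observation}
\label{obs:layout}
A $d$-track layout of $G$ can be computed in polynomial time.
\end{observation}
\begin{proof}
The \emph{class} of a site is the list of the tracks of its $k$ entries. Each class is ordered lexicographically.
Put $(w,i)$ on the track indexed by the class of $w$ and by $i$. This uses at most $\kappa^km\le d$ tracks.
If $(w,i)$ and $(w',i')$ are adjacent, then for every $j$ the entries $w_j$ and $w'_j$ are equal or adjacent in the 2-CSP.
For two given classes this relation is a product of $k$ monotone partial maps, namely the identity where the tracks agree and adjacency where they differ.
So it is monotone, and no two edges cross.
For equal classes it is the identity, so the tracks are independent sets.
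\end{proof}

For a clique $K$ of $G$, let $K_w$ be the set of its vertices at the site $w$.
We say that $K$ is \emph{thick} at $w$ if $K_w$ cannot be covered by $L^2$ corners.

\begin{lemma}
\label{lem:clique}
A clique $K$ meets at most $(2\Delta)^k$ sites.
If $K$ is thick at some site, then a single block contains $K_w$ for all sites $w$ at which $K$ is thick.
\end{lemma}
\begin{proof}
If $K$ meets $w$, then every site that it meets is $v(s)$ for some $v\in N(w)$ and some $s$. This gives the first claim.

Let $K$ be thick at $w$. A single vertex lies in a corner, so $|K_w|\ge2$.
Any two vertices of $K_w$ lie in a common part which belongs to a block.
Fix $x\in K_w$, and suppose that each of the $L$ parts $P$ containing $x$ misses some $x_P\in K_w$.
Every $z\in K_w$ lies in a part $P$ containing $x$, and then in a part $P'\ne P$ containing $x_P$.
So $L^2$ corners cover $K_w$, a contradiction.
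Hence $K_w$ is contained in a part $P_w$. Moreover,
\begin{equation}
\label{eq:star}
\text{every family of at most $L^2$ parts which covers $K_w$ includes $P_w$,}
\end{equation}
since otherwise intersecting its members with $P_w$ would cover $K_w$ by $L^2$ corners.
Applying \eqref{eq:star} to the parts which contain $x$ and belong to a block, we see that $P_w$ belongs to a block.

Call two parts at different sites \emph{linked} if they belong to a common block.
A part $P(w,b,c)$ can belong to $S(v,a,\rho)$ only if $(v,\rho)=\iota_w^{-1}(c)$.
So it is linked to at most $L$ parts at any other site.
Let $K$ be thick at two sites $w\ne w'$.
For each $x\in K_w$, the set $K_{w'}$ is covered by the at most $L^2$ parts at $w'$ which are linked to a part containing $x$.
By \eqref{eq:star}, $P_{w'}$ is one of them.
Thus $K_w$ is covered by the at most $L$ parts at $w$ which are linked to $P_{w'}$.
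By \eqref{eq:star} again, $P_w$ and $P_{w'}$ are linked.

It follows that all the parts $P_w$ have the same pair $(v,\rho)$.
So the thick sites are the sites $v(s)$ for $s$ in some nonempty $X\subseteq\{0,1\}^k$.
Let $b^s\in\Sigma^k$ be the second entry of $P_{v(s)}$.
We have shown that for all $s,s'\in X$, equal or not, there is $a^{s,s'}\in A_v$ with $a^{s,s'}(s)=b^s$ and $a^{s,s'}(s')=b^{s'}$.
In particular, $s_j=s'_j$ implies $b^s_j=b^{s'}_j$.
For each $j$, choose $s,s'\in X$ so that $s_j$ and $s'_j$ exhaust the values which the $j$th coordinate takes on $X$, and put $a_j=a^{s,s'}_j$.
Then $a\in A_v$ and $a(s)=b^s$ for all $s\in X$. The block $S(v,a,\rho)$ is as required.
\end{proof}

We can now show that the construction creates a gap of $t$.

\begin{lemma}
\label{lem:gap}
If the 2-CSP is satisfiable, then the vertices of $G$ can be covered by $R|V|$ cliques.
If every assignment violates at least an $\epsilon_0$ fraction of its edges, then more than $tR|V|$ cliques are needed.
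\end{lemma}
\begin{proof}
A satisfying assignment, applied in each coordinate, gives labels $b_w\in\Sigma^k$ and $a_v\in A_v$ with $a_v(s)=b_{v(s)}$.
Take the $R|V|$ blocks $S(v,a_v,\rho)$.
The vertex $(w,i)$ lies in the one with $\iota_w(v,\rho)=p_i(b_w)$.

For the second claim, suppose that at most $tR|V|$ cliques cover $G$.
By Lemma~\ref{lem:clique}, we can choose at most $tR|V|$ blocks and at most $tR|V|(2\Delta)^kL^2$ corners which together cover $G$.
Call a part chosen if it belongs to a chosen block.
Since $2^kR|V|=q|W|$, there are at most $tq|W|$ chosen parts and at most $tq\Delta^kL^2|W|$ chosen corners.
Let $y(w,b)$ be the fraction of $c\in[q]$ for which $P(w,b,c)$ is chosen.
We claim that some site $w$ has the following properties:
\begin{enumerate}[(a)]
\item $\sum_by(w,b)\le t/(1-\eta)$;
\item at most $4tq\Delta^kL^2/\eta$ corners at $w$ are chosen;
\item $y(w,b)\le\eta$ for all $b$.
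\end{enumerate}
By Markov's inequality, (a) fails for at most a $1-\eta$ fraction of the sites, and (b) for at most an $\eta/4$ fraction.

For (c), let $b_w$ maximize $y(w,\cdot)$.
Put $\nu(v)=\max_{a\in A_v}\Pr_s[a(s)=b_{v(s)}]$, or $\nu(v)=0$ if $A_v$ is empty.
The bound on the value of the game gives $\E_v\,\nu(v)\le2^{-c_0k}$.
Let $n(v,\rho)$ be the number of chosen blocks of the form $S(v,\cdot,\rho)$, so that $\E_{v,\rho}\,n(v,\rho)\le t$.
The map $(v,s,\rho)\mapsto(v(s),\iota_{v(s)}(v,\rho))$ is a bijection onto $W\times[q]$. Therefore
\begin{align*}
\E_w\,y(w,b_w)&=\E_{v,\rho}\Pr_s\bigl[\text{some chosen block $S(v,a,\rho)$ has }a(s)=b_{v(s)}\bigr]\\
&\le\E_{v,\rho}\min\{1,n(v,\rho)\nu(v)\}\le\E_{v,\rho}\sqrt{n(v,\rho)\nu(v)}\le\sqrt{t\,2^{-c_0k}}\le\frac{\eta^2}2,
\end{align*}
by the Cauchy--Schwarz inequality and \eqref{eq:par}.
So (c) fails for at most an $\eta/2$ fraction of the sites.
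The three fractions add up to less than 1, which proves the claim.

Fix such a site $w$. Its chosen parts and corners correspond to slices and double slices.
Let $p:\Sigma^k\to[q]$ be uniformly random.
Since $1-y\ge e^{-y/(1-\eta)}$ for $0\le y\le\eta$, the function $p$ avoids these slices with probability
\[
\prod_b(1-y(w,b))\ge\exp\Bigl(-\frac t{(1-\eta)^2}\Bigr)=d^{\eta-1}.
\]
Conditioned on this event, the values $p(b)$ are independent, and each is uniform on at least $q/2$ elements.
So each double slice has conditional probability at most $4/q^2$.
By (b) and \eqref{eq:par}, the chosen ones have total conditional probability at most $16tL^2/(\eta R)\le\frac12$.
By Observation~\ref{obs:points}, some $p_i$ avoids all these slices and double slices.
Then $(w,i)$ is not covered, a contradiction.
\end{proof}

\begin{theorem}
\label{thm:main}
There are constants $C'$ and $d_0$ such that the following holds for all $d\ge d_0$ and all $\delta>0$.
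Unless P=NP, no polynomial time algorithm for $\delta$-Skewed $d$-Dimensional Vector Bin Packing has an asymptotic approximation ratio smaller than $\ln d-C'\ln\ln d$.
\end{theorem}
\begin{proof}
We have $t\ge\ln d-3C\ln\ln d$, so let $C'=3C$.
An algorithm with asymptotic ratio smaller than $t$ uses at most $t\,\opt$ bins whenever $\opt\ge n_0$, for some constant $n_0$.
Take $n_0$ disjoint copies of $G$, and place them one after another on the tracks of Observation~\ref{obs:layout}.
Lemma~\ref{lem:embed} turns this graph into a $\delta$-skewed instance whose optimum is $n_0$ times the least number of cliques covering $G$.
By Lemma~\ref{lem:gap}, the algorithm uses at most $tn_0R|V|$ bins in the first case of Theorem~\ref{thm:csp}, and more than that in the second.
\end{proof}

\section{Constraint satisfaction on a constant number of tracks}
\label{sec:pcp}
In this section we prove Theorem~\ref{thm:csp}. The notation is independent of Section~\ref{sec:main}.
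Dujmovi\'c, Sidiropoulos, and Wood \cite{DSW} deduced from Theorem~\ref{thm:by} that expanders can have a constant number of tracks, and we need the same for hard constraint graphs.
We follow the algebraic proof of the PCP theorem \cite{AS,ALMSS}, with the vanishing test of \cite{BS}.
We arrange its tests so that each one compares points related by a triangular map, and afterwards we make these maps monotone.

A \emph{grid} of dimension $M$ is a group $\Omega=\Z_{p_1}\times\dots\times\Z_{p_M}$.
A \emph{shear} is a map $\phi(\omega)=\omega+h(\omega)$ on $\Omega$ in which $h(\omega)_i$ depends only on $\omega_1,\dots,\omega_{i-1}$.
Translations are shears, and every shear is a bijection.
A \emph{shear system} on $\Omega$ has $r$ unknown \emph{tables} $f_1,\dots,f_r:\Omega\to\{0,1\}^\ell$ and the following tests, all written out explicitly.
\begin{itemize}
\item There is one \emph{point test}. It has a Boolean circuit $C_\omega$ for each $\omega\in\Omega$, and checks that $C_\omega$ accepts $(f_1(\omega),\dots,f_r(\omega))$ for a uniform $\omega$.
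\item There are some \emph{links}. A link from $f_i$ to $f_j$ has a nonempty list $\Phi$ of shears, and checks that $f_i(\omega)=f_j(\phi(\omega))$ for uniform $\omega\in\Omega$ and $\phi\in\Phi$.
\end{itemize}
The \emph{width} of the system is the number of tables plus the number of tests.
Its \emph{circuit size} is the largest size of a circuit $C_\omega$, where gates have fan-in two and inputs are counted.
The \emph{error} of an assignment to the tables is the largest failure probability of a test.
The system is \emph{satisfiable} if some assignment has error 0, and \emph{$\epsilon$-unsatisfiable} if every assignment has error greater than $\epsilon$.

A \emph{gadget} for $(r,\ell,s)$ provides, for every circuit $C$ of size at most $s$ with $r\ell$ inputs, a shear system $T_C$.
All the $T_C$ have the same grid $\Omega'$ and the same tables, $r$ of which are called $I_1,\dots,I_r$.
Their links join the same tables and have lists of the same lengths.
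The gadget also has a map $\Enc$ from $\{0,1\}^\ell$ to tables on $\Omega'$, a partial map $\Dec$ in the opposite direction, and a \emph{threshold} $\gamma>0$, with these properties.
\begin{enumerate}[(G1)]
\item If $C$ accepts $(a_1,\dots,a_r)$, then $T_C$ has an assignment of error 0 with $I_i=\Enc(a_i)$ for all $i$.
\item If an assignment to $T_C$ has error at most $\gamma$, then $\Dec(I_1),\dots,\Dec(I_r)$ are defined and $C$ accepts them.
\item If $\Dec(I)$ and $\Dec(I')$ are defined and different, then $I$ and $I'$ differ on at least a quarter of $\Omega'$.
\end{enumerate}

\begin{lemma}
\label{lem:compose}
Let $T$ be a shear system on $\Omega$ with $r$ tables of $\ell$-bit entries and circuit size at most $s$.
Given a gadget for $(r,\ell,s)$ of width $u$ and threshold $\gamma$, we can build a shear system $T'$ on $\Omega\times\Omega'$ which has the entry length and circuit size of the gadget, and whose width exceeds that of $T$ by at most $u$.
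If $T$ is satisfiable, so is $T'$.
If $T$ is $\epsilon$-unsatisfiable, then $T'$ is $\epsilon'$-unsatisfiable for $\epsilon'=\epsilon/(4+2u/\gamma)$.
\end{lemma}
\begin{proof}
The system $T'$ has one table for each table of the gadget.
For each test of the gadget it has a test which picks a uniform $\omega$ and runs that test of $T_{C_\omega}$ on $\{\omega\}\times\Omega'$.
The maps involved have the form $(\omega,\omega')\mapsto(\omega,\phi_\omega(\omega'))$ with $\phi_\omega$ a shear, so they are shears.
For each link of $T$ from $f_i$ to $f_j$ with list $\Phi$, it also has a link from $I_i$ to $I_j$ with the shears $(\omega,\omega')\mapsto(\phi(\omega),\omega')$, $\phi\in\Phi$.
Satisfiability is preserved by (G1).

Suppose that an assignment to $T'$ has error at most $\epsilon'$.
Call $\omega$ bad if its restriction to $\{\omega\}\times\Omega'$ has error greater than $\gamma$ in $T_{C_\omega}$.
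At most a $u\epsilon'/\gamma$ fraction of $\Omega$ is bad.
Put $f_i(\omega)=\Dec(I_i(\omega,\cdot))$ where this is defined, and choose $f_i(\omega)$ arbitrarily elsewhere.
By (G2), the point test of $T$ fails only at bad points.
By (G3), if a link of $T$ fails at $(\omega,\phi)$ and neither $\omega$ nor $\phi(\omega)$ is bad, then the corresponding link of $T'$ fails for at least a quarter of the points $\omega'$.
So the $f_i$ have error at most $2u\epsilon'/\gamma+4\epsilon'=\epsilon$.
\end{proof}

We need two gadgets. In both, constants may depend on $r$ but not on $\ell$ or $s$.

\begin{lemma}
\label{lem:rm}
For fixed $r$ and large $s$, there is a gadget for $(r,\ell,s)$ with constant width and threshold, and circuit size $(\log s)^{O(1)}$.
Its grid has size $s^{O(1)}$ and dimension $O(\log s/\log\log s)$, and $T_C$ is computable in time $s^{O(1)}$.
\end{lemma}
\begin{proof}
Let $h=\lceil\log_2s\rceil$, $m=\lceil\log s/\log h\rceil$, and $D=6mh$.
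Let $\F$ be a prime field of size $O(D)$ with $|\F|\ge\max(c_1,100)D$, and let $H\subseteq\F$ have $h$ elements.
Then $|H^m|\ge s$ and $|\F|^m=s^{O(1)}$.
The \emph{extension} of a function on a power of $H$ is the polynomial of individual degrees less than $h$ which agrees with it.
We will repeatedly use that a nonzero polynomial of total degree $e$ vanishes on at most an $e/|\F|$ fraction of the points.

\emph{Arithmetization.}
Write $C$ as a 3-CNF formula in its inputs and gates, with variables named $(i,x)$ for $0\le i\le r$ and $x\in H^m$.
The bits of $a_i$ are the variables $(i,x)$ for the first $\ell$ points $x$, and the gates are among the variables $(0,x)$.
A clause has a type $\tau=(i_1,i_2,i_3,b_1,b_2,b_3)$ and a position $w=(x^1,x^2,x^3)\in H^{3m}$.
It says that $(i_c,x^c)$ has the value $b_c$ for some $c\in\{1,2,3\}$.
Let $\chi_\tau$ be the extension of the indicator function of the positions of the clauses of type $\tau$, and let $Z(y)=\prod_{\xi\in H}(y-\xi)$.
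Consider the following identities between polynomials in $w=(x^1,x^2,x^3)\in\F^{3m}$:
\begin{align}
A^1_i-A^c_i&=\sum_{j=1}^m(x^1_j-x^c_j)\,R^c_{ij}&&(0\le i\le r,\ c\in\{2,3\}),\label{eq:id1}\\
\chi_\tau\prod_{c=1}^3(A^c_{i_c}-b_c)&=\sum_{j=1}^{3m}Z(w_j)\,Q_{\tau j}&&(\text{all types }\tau).\label{eq:id2}
\end{align}
Given a satisfying assignment with the unused variables set to 0, let $\hat a_i$ be the extension of the values of the variables $(i,\cdot)$, and put $A^c_i(w)=\hat a_i(x^c)$.
The left side of \eqref{eq:id1} is then zero when $x^1=x^c$, and the left side of \eqref{eq:id2} vanishes on $H^{3m}$.
So division with remainder gives polynomials $R^c_{ij}$ and $Q_{\tau j}$ satisfying the identities.
The tuple $P$ of all the polynomials $A^c_i,R^c_{ij},Q_{\tau j}$ has $O(m)$ components, each of total degree at most $D$.
We write $A^c=(A^c_0,\dots,A^c_r)$.

\emph{The system.}
The grid consists of the triples $(t,v,w)\in\F\times\F^{3m}\times\F^{3m}$, in this order.
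The tables and their intended entries at $(t,v,w)$ are
\[
F=P(w),\qquad G=\bigl(y\mapsto P(w+yv)\bigr),\qquad E=P(w+tv),\qquad X^c=A^c(w),\qquad I_i=A^1_i(w).
\]
An entry of $G$ is a tuple of univariate polynomials of degree at most $D$.
Entries are stored as bit strings of a common length. We fix a way of reading every string as an entry, the same for all tables with the same range.

The point test checks that the entry of $F$ satisfies \eqref{eq:id1} and \eqref{eq:id2} at $w$, that the entries of $X^c$ and $I_i$ equal the corresponding components of $F$, and that $G$ evaluated at $t$ equals $E$.
With $t$, $w$, $Z(w_j)$, and $\chi_\tau(w)$ hardwired, this takes a circuit of size $(\log s)^{O(1)}$.
The links are:
\begin{enumerate}[(a)]
\item from $F$ to $F$, with all translations which fix $w$;
\item from $G$ to $G$, with all translations which fix $v$ and $w$;
\item from $E$ to $F$, with the single shear $(t,v,w)\mapsto(t,v,w+tv)$;
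\item for each $c$, from $X^c$ to $X^c$, with all translations which fix $t$, $v$, and $x^c$.
\end{enumerate}
Let $\Enc(a_i)$ be the table $\hat a_i(x^1)$. This depends only on the string $a_i$, and (G1) holds.
If a table $I$ agrees on at least $\frac78$ of the grid with a polynomial $A(w)$ of total degree at most $D$, then $A$ is unique.
In that case $\Dec(I)$ records, for the first $\ell$ points $x\in H^m$, whether $A(x,0,0)=1$.
Property (G3) holds since $0.99-\frac28>\frac14$.

\emph{Soundness.}
Let $\gamma=\frac1{200}$, and take an assignment of error at most $\gamma$.
By (a), (b), and averaging, there are functions $f(w)$ and $g_{v,w}$ which differ from $F$ and $G$, respectively, on at most a $\gamma$ fraction of the grid.
With the point test and (c), this gives $\Pr[g_{v,w}(t)\ne f(w+tv)]\le4\gamma$.
By Theorem~\ref{thm:ldt}, every linear combination $\langle\lambda,f\rangle$ of the components of $f$ is $8\gamma$-close to a polynomial $P_\lambda$ of total degree at most $D$.
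The polynomial $P_\lambda+P_\mu-P_{\lambda+\mu}$ vanishes on at least a $1-24\gamma$ fraction of the points, so it is zero.
As $\F$ is a prime field, $P_\lambda=\langle\lambda,P\rangle$ for a single tuple $P$ of polynomials.
Wherever $f(w)\ne P(w)$, at least half of all $\lambda$ tell the two apart. Hence $f$ is $16\gamma$-close to $P$.

So on at least a $1-18\gamma$ fraction of the grid, $F$ equals $P(w)$ and the point test passes.
The identities \eqref{eq:id1} and \eqref{eq:id2} have degree at most $4D$, so $P$ satisfies them everywhere.
Also, $X^c$ and $I_i$ are $18\gamma$-close to the components $A^c$ and $A^1_i$ of $P$.
By (d), $A^c(w)=A^c(w+w')$ with probability at least $1-37\gamma$, for uniform $w$ and a uniform $w'$ whose $c$th block is zero.
This is then an identity, so $A^c$ depends only on $x^c$.
Put $B_i(x)=A^1_i(x,0,0)$.
Evaluating \eqref{eq:id1} at $(x,x,x)$ shows that $A^c_i(w)=B_i(x^c)$ for every $c$.
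By \eqref{eq:id2}, every clause has some $c$ with $B_{i_c}(x^c)=b_c$.
Hence the formula is satisfied by setting $(i,x)$ to 1 exactly when $B_i(x)=1$.
Since $18\gamma<\frac18$, the inputs in this assignment are the strings $\Dec(I_i)$. This proves (G2).
\end{proof}

\begin{lemma}
\label{lem:had}
For fixed $r$, there is a gadget for $(r,\ell,s)$ with constant width and threshold, and one-bit entries.
Its grid is $\Z_2^{O(s^2)}$, and $T_C$ is computable in time $2^{O(s^2)}$.
\end{lemma}
\begin{proof}
Let $z\in\F_2^s$ list the values of the inputs and gates of $C$.
That $z$ describes an accepting computation can be expressed by $s+1$ equations $\langle Q_e,zz^\top\rangle=c_e$, where $Q_e\in\F_2^{s\times s}$ has the linear terms on its diagonal. Some of the equations may be trivial.

The grid consists of the pairs $(\rho,X)$, in this order, where $\rho=(Y,Y',y,y',\lambda,u)$ with $X,Y,Y'\in\F_2^{s\times s}$, $y,y'\in\F_2^s$, $\lambda\in\F_2^{s+1}$, and $u\in\F_2^\ell$.
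Let $u^{(i)}\in\F_2^s$ equal $u$ on the positions of $a_i$ and 0 elsewhere.
Let $q_1(\rho),\dots,q_{r+7}(\rho)$ be the matrices
\[
\diag(u^{(1)}),\dots,\diag(u^{(r)}),\quad Y,\quad Y',\quad Y+Y',\quad\diag(y),\quad\diag(y'),\quad yy'^\top,\quad\sum_e\lambda_eQ_e.
\]
The tables are $I_1,\dots,I_r$ and $L_0,\dots,L_{r+7}$.
There is a link from $L_0$ to $L_0$ with all translations which fix $X$.
For $j\ge1$ there is a link from $L_j$ to $L_0$ with the single shear $(\rho,X)\mapsto(\rho,X+q_j(\rho))$.
Writing $[q_j]$ for the bit $L_j+L_0$, the point test checks that
\begin{gather*}
[Y]+[Y']=[Y+Y'],\qquad[yy'^\top]=[\diag(y)]\cdot[\diag(y')],\\
\Bigl[\sum_e\lambda_eQ_e\Bigr]=\sum_e\lambda_ec_e,\qquad I_i=[\diag(u^{(i)})]\quad(1\le i\le r).
\end{gather*}
Let $\Enc(a)$ be the table $\langle a,u\rangle$, and let $\Dec(I)=a$ if $I$ is $\frac18$-close to $\Enc(a)$.
Two encodings differ on half of the grid, which gives (G3).
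For (G1), take $L_0=\langle zz^\top,X\rangle$ and $L_j=\langle zz^\top,X+q_j\rangle$.

For (G2), let $\gamma_1=\frac1{8(r+9)}$ and $\gamma=\frac{\gamma_1}{2r+16}$, and take an assignment of error at most $\gamma$.
By the first link, $L_0$ is $\gamma$-close to a function $f(X)$.
So except with probability $\gamma_1$, the point test passes, $L_0=f(X)$, and $L_j=f(X+q_j)$ for all $j\ge1$.
The first check then says that $f(X)+f(X+Y)+f(X+Y')+f(X+Y+Y')=0$.
Hence the fourth powers of the Fourier coefficients of $(-1)^f$ sum to at least $1-2\gamma_1$.
Their squares sum to 1, so one of them has absolute value at least $1-2\gamma_1$.
That is, $f$ is $\gamma_1$-close to an affine function $\langle Z,X\rangle+c$.

Each of the $r+8$ points $X$ and $X+q_j$ is uniform.
So except with probability $(r+9)\gamma_1=\frac18$, the point test passes and $[q_j]=\langle Z,q_j\rangle$ for all $j$.
Let $z$ be the diagonal of $Z$.
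If $Z\ne zz^\top$, then $y^\top Zy'\ne\langle z,y\rangle\langle z,y'\rangle$ with probability at least $\frac14$, so the second check forces $Z=zz^\top$.
If $z$ violated an equation, then $\langle Z,\sum_e\lambda_eQ_e\rangle\ne\sum_e\lambda_ec_e$ with probability $\frac12$, which the third check rules out.
By the last check, $\Dec(I_i)$ is the $i$th input in $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:csp}]
We reduce from Circuit Satisfiability in four steps.
Satisfiable instances remain satisfiable in each step, and the lower bounds on violated constraints refer to an unsatisfiable circuit.

\emph{Step 1: constraints along shears.}
A circuit of size $n$ is a shear system with one table on a one-point grid, and it is either satisfiable or $\frac12$-unsatisfiable.
Apply Lemma~\ref{lem:compose} twice with the gadget of Lemma~\ref{lem:rm}. This brings the circuit size down to $(\log\log n)^{O(1)}$.
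Then apply it once with the gadget of Lemma~\ref{lem:had}.
In polynomial time, we get a system of constant width with one-bit entries, on a grid $\Omega=\Z_{p_1}\times\dots\times\Z_{p_M}$ with $|\Omega|=n^{O(1)}$ and $M=O(\log n/\log\log n)$.
It is either satisfiable or $\epsilon$-unsatisfiable, for a constant $\epsilon>0$.

Regard all its tables as a single function $f:\Omega\to\Sigma$, where $\Sigma$ has constant size.
Give the point test the list consisting of the identity map.
Repeat the lists of the tests until they have a common length, and concatenate them into one list $\Phi$.
Each pair $(\phi,\omega)\in\Phi\times\Omega$ now carries a constraint of the form $(f(\omega),f(\phi(\omega)))\in\Pi_{\phi,\omega}$.
Every $f$ violates at least $\epsilon_1|\Phi||\Omega|$ of them, for a constant $\epsilon_1>0$.

\emph{Step 2: making the maps monotone.}
A shear fails to be monotone only because coordinates wrap around. So we unroll $\Omega$ into the box
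\[
B=\prod_{i=1}^M\{0,\dots,(M+1)p_i-1\},
\]
whose size $(M+1)^M|\Omega|$ is polynomial in $n$.
Identify $\Omega$ with $\prod_i\{0,\dots,p_i-1\}$, and write $\overline x\in\Omega$ for the coordinatewise remainder of $x\in\Z^M$.
For $\phi\in\Phi$ with $\phi(\omega)=\omega+h(\omega)$, and for $\theta\in\Omega$, define
\[
\phi_\theta(x)=x-\theta+\overline{\theta+h(\overline x)}.
\]
The $i$th coordinate of $\phi_\theta(x)-x$ depends only on $x_1,\dots,x_{i-1}$, so $\phi_\theta$ is monotone on $\Z^M$.
Restrict it to a partial map from $B$ to $B$.
For an unknown $g:B\to\Sigma$, impose the constraint $(g(x),g(\phi_\theta(x)))\in\Pi_{\phi,\overline x}$ whenever $\phi_\theta(x)$ is defined.
Since $\overline{\phi_\theta(x)}=\phi(\overline x)$, a satisfying $f$ gives the satisfying assignment $g(x)=f(\overline x)$.

Conversely, let $g$ be arbitrary.
For each of the $M^M|\Omega|$ points $c\in\prod_i\{0,\dots,Mp_i-1\}$, define $s_c:\Omega\to B$ by $s_c(\omega)=c+\overline{\omega-c}$.
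If $x=s_c(\omega)$ and $\theta=\overline{\omega-c}$, then $\overline x=\omega$ and $s_c(\phi(\omega))=\phi_\theta(x)$.
So if $g\circ s_c$ violates the constraint $(\phi,\omega)$, then $g$ violates the constraint $(\phi,\theta,x)$.
Different pairs $(c,\omega)$ give different pairs $(\theta,x)$.
Hence, with $J=\Phi\times\Omega$, the number of constraints violated by $g$ is at least
\[
M^M|\Omega|\cdot\epsilon_1|\Phi||\Omega|=\epsilon_1\Bigl(\frac M{M+1}\Bigr)^M|J||B|\ge\frac{\epsilon_1}3|J||B|.
\]

\emph{Step 3: a constant number of maps.}
We use the degree reduction of \cite{PY}, ordered as in the monotone replacement product of Dvir and Wigderson \cite{DW}.
Write $\phi_j$, $j\in J$, for the maps of Step 2.
Repeating them if necessary, we may take the maps $\psi_1,\dots,\psi_{D_0}$ of Theorem~\ref{thm:by} on $J$, which we order arbitrarily.
On $U=J\times B$, the partial maps
\[
\mu_0(j,x)=(j,\phi_j(x)),\qquad\mu_i(j,x)=(\psi_i(j),x)\quad(1\le i\le D_0)
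\]
are monotone.
Place the constraints of Step 2 along $\mu_0$, and equality constraints along the other maps.

Suppose that $g':U\to\Sigma$ violates $\nu$ constraints, and let $g(x)$ be a most frequent value of $g'(\cdot,x)$.
Any other value is taken on a set $A$ of at most $|J|/2$ indices, and at least $\alpha|A|$ violated equalities start in $A\times\{x\}$.
So $g'(j,x)\ne g(x)$ for at most $\nu/\alpha$ points.
Each point occurs in at most two constraints along $\mu_0$, so $g$ violates at most $\nu+2\nu/\alpha$ constraints of Step 2.
Thus $\nu\ge\epsilon_2|U|$, where $\epsilon_2=\epsilon_1/(3+6/\alpha)$.

\emph{Step 4: regularity and tracks.}
The vertex set of the 2-CSP consists of two copies $U_0,U_1$ of $U$.
For each $i\ge0$, join $u\in U_0$ to $\mu_i(u)\in U_1$, with the constraint from Step 3.
Complete these edges to a perfect matching by joining the unused vertices in increasing order, with the trivial relation $\Sigma^2$.
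Finally, join the two copies of each point by an equality.
The result is $\Delta$-regular for $\Delta=D_0+2$.
If an assignment violates $\nu$ edges, then its two halves differ in at most $\nu$ points, so its first half violates at most $\Delta\nu$ constraints of Step 3.
Hence we may take $\epsilon_0=\epsilon_2/\Delta^2$.

The edges are given by at most $2\Delta$ monotone partial maps $\pi$ from $U_0$ to $U_1$.
Color $U_1$ greedily with $\Delta^2+1$ colors, so that distinct vertices with a common neighbor get different colors. The color classes are the tracks in $U_1$.
Give each $u\in U_0$ the list which records, for every $\pi$, the color of $\pi(u)$ or the fact that $\pi(u)$ is undefined.
Vertices with the same list form a track in $U_0$.
All tracks inherit the order of $U$, and their number is bounded by a constant $\kappa$.
Consider a track in $U_0$ and a color.
If the color is not in the list, there are no edges between the two tracks.
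If it is the entry of $\pi$, then $\pi(u)$ is the only neighbor of that color for each $u$ on the track, so adjacency is a restriction of $\pi$.
The layout is therefore monotone.
\end{proof}

\section{Skewed items with short numbers}
\label{sec:short}
The components in Lemma~\ref{lem:embed} range over as many orders of magnitude as there are vertices on a track.
In this section we show that with few orders of magnitude, the factor in front of $\opt$ can be made independent of $d$.
Let $\delta\le\frac1{6d}$, and consider a nonempty $\delta$-skewed instance in which all denominators are at most $2^B$, where $B\ge1$.
Call an item $\mathbf u$ \emph{huge} if $\mathbf u_j>\frac12$ for some $j$. This $j$ is unique, and $1-\mathbf u_j$ is the \emph{slack} of $\mathbf u$.
The other items are handled by rounding in the style of Beck and Fiala \cite{BF}.

\begin{lemma}
\label{lem:small}
The items which are not huge can be packed into $3\,\opt$ bins in polynomial time.
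\end{lemma}
\begin{proof}
The components of such an item sum to at most $\frac12+d\delta\le\frac23$.
Let $m$ be the least positive integer for which the total of these items is at most $m/3$ in every dimension. Then $m\le3\,\opt$.
Start by assigning the fraction $x_{ub}=1/m$ of each item $\mathbf u$ to each of $m$ bins $b$.
A variable is \emph{floating} while it lies strictly between 0 and 1, and it is never changed afterwards.
A pair $(b,j)$ of a bin and a dimension is \emph{active} until the first time that $\sum\mathbf u_j(1-x_{ub})\le\frac23$, where the sum is over the floating variables of $b$.

Suppose that $N>0$ variables are floating, and that they belong to $N'$ items.
The sum of $1-x_{ub}$ over these variables is $N-N'>0$. So fewer than $N-N'$ pairs are active.
Hence there is a nonzero direction in which the floating variables can move without changing $\sum_bx_{ub}$ for any item, or the load of any active pair.
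Move in this direction until a variable stops floating, and repeat.
The load of a pair is at most $\frac13$ while it is active, and it grows by at most $\frac23$ afterwards.
\end{proof}

For the huge items we use the eigenvector argument known from majority colorings of digraphs \cite{GKP,KnS}.

\begin{lemma}
\label{lem:huge}
The huge items can be packed into $3\,\opt+O(B^d)$ bins in polynomial time.
\end{lemma}
\begin{proof}
Round every nonzero slack down, and every other nonzero component up, to an integer power of $\frac87$.
This only enlarges the items, and it leaves $O(B^d)$ different ones.
We claim that the rounded items fit in $3\,\opt$ bins.

Consider the at most $d$ huge items in one bin of an optimal packing.
If $\mathbf u$ is huge in dimension $j$ and has slack $\sigma>0$, put $P_{uw}=\mathbf w_j/\sigma$ for $w\ne u$. Let all other entries of $P$ be 0.
The rows of $P$ sum to at most 1, so there is a stochastic matrix $P'$ with positive entries and $P'\ge0.9P$.
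Let $\pi$ be its stationary distribution, which is positive.
Color the items with three colors so as to minimize the sum of $\pi_uP'_{uw}$ over the ordered pairs $u\ne w$ of equal color.
Recoloring $u$ does not decrease this sum. So, summing over the other items $w$ with the color of $u$,
\[
\sum_w(\pi_uP'_{uw}+\pi_wP'_{wu})\le\frac13\cdot2\pi_u,\qquad\text{and hence}\qquad\sum_wP_{uw}\le\frac{2}{3\cdot0.9}<\frac34.
\]
Thus these items use at most $\frac34$ of the slack of $\mathbf u$. This is also true if the slack is 0.
Since $\frac87\cdot\frac34<\frac78$, dimension $j$ is not overloaded in the color class of $\mathbf u$ after rounding.
A dimension in which the class has no huge item has load at most $\frac87d\delta<1$.
This proves the claim.

Now solve the linear program which has a variable for each multiset of rounded items that fits, and a covering constraint for each different rounded item.
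Such a multiset has at most $d$ elements, so the program has polynomial size. Its value is at most $3\,\opt$.
A basic optimal solution has $O(B^d)$ nonzero variables, and we round them up.
\end{proof}

Together, the two lemmas give the following.

\begin{theorem}
\label{thm:short}
For fixed $d$ and $\delta\le\frac1{6d}$, there is a polynomial time algorithm which packs every $\delta$-skewed instance with denominators at most $2^B$ into $6\,\opt+O(B^d)$ bins. The hidden constant depends only on $d$.
\end{theorem}

\section{Two dimensions have no APTAS for any $\delta$}
\label{sec:two}
Theorem~\ref{thm:main} needs $d$ to be large.
In this section we treat $d=2$. We keep the integers of Woeginger \cite{Woe} and the counting argument of Ray \cite{Ray}, which follows \cite{BCKS}, and we change the vectors.

Let $X,Y,Z$ be disjoint sets of size $q$, and let $T\subseteq X\times Y\times Z$ contain each element in exactly two tuples, so that $|T|=2q$.
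Put $\alpha=\lfloor\alpha_0q\rfloor$ and $\beta=\lceil\beta_0q\rceil$, where $\alpha_0=0.9690082645$ and $\beta_0=0.979338843$.
It is NP-hard to distinguish whether $T$ has $\beta$ disjoint tuples or at most $\alpha$ (see \cite{CC} and \cite[Theorem 1.1]{Ray}).
Moreover, one can compute an integer $b=O(q^4)$ and integers $0<a'<b$ for $a\in X\cup Y\cup Z\cup T$, such that four of them sum to $b$ exactly when they come from a tuple and its three elements (see \cite{Woe} and \cite[Observation 2.1]{Ray}).

Fix a positive rational $\lambda\le\min(\frac\delta2,\frac1{10})$, and let $e_a=\frac\lambda4\bigl(\frac{a'}b-\frac14\bigr)$, so that $|e_a|<\frac\lambda4$.
We create $5q$ \emph{regular} items,
\[
\Bigl(\tfrac12-\lambda+e_a,\ \lambda-e_a\Bigr)\text{ for }a\in X\cup Y,\qquad\Bigl(\lambda+e_a,\ \tfrac12-\lambda-e_a\Bigr)\text{ for }a\in Z\cup T,
\]
which we call \emph{wide} and \emph{tall}, respectively.
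We add $3q-2\beta$ dummy items $(1-\frac{5\lambda}4,\frac{3\lambda}2)$ and $2q-2\beta$ dummy items $(\frac{3\lambda}2,1-\frac{5\lambda}4)$.
All items are $\delta$-skewed.

\begin{observation}
\label{obs:two}
A bin holds at most four regular items, and four regular items fit exactly when they come from a tuple and its elements.
A bin with a dummy item holds no other dummy item and at most one regular item.
A dummy item of the first kind fits with any tall item, and one of the second kind fits with any wide item.
\end{observation}
\begin{proof}
The large component of a regular item exceeds $\frac13$, so a bin holds at most two wide and two tall items.
Two of each sum to $(1+\sum e_a,1-\sum e_a)$, so they fit exactly when $\sum a'=b$.
Any two dummy items have a load of at least $1+\frac\lambda4$ in some dimension.
A dummy item leaves room $\frac{5\lambda}4$ in its large dimension, while the small component of a regular item lies strictly between $\frac{3\lambda}4$ and $\frac{5\lambda}4$. The remaining claims follow.
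\end{proof}

\begin{theorem}
\label{thm:two}
Let $\delta>0$ and $d\ge2$.
Unless P=NP, no polynomial time algorithm for $\delta$-Skewed $d$-Dimensional Vector Bin Packing has an asymptotic approximation ratio smaller than $\frac{600}{599}$.
\end{theorem}
\begin{proof}
It suffices to treat $d=2$. We use Observation~\ref{obs:two}.
If there are $\beta$ disjoint tuples, we pack each with its elements and pair the other regular items with the dummy items. This takes $5q-3\beta$ bins.

Suppose that there are at most $\alpha$ disjoint tuples.
The dummy items occupy $5q-4\beta$ bins, and at least $4\beta$ regular items lie in other bins.
At most $\alpha$ of these other bins hold four items, so there are at least $(4\beta-\alpha)/3$ of them.
The ratio between the two cases is therefore at least
\[
1+\frac{\beta-\alpha}{15q-9\beta}\ge1+\frac{\beta_0-\alpha_0}{15-9\beta_0}>\frac{600}{599}.
\]
Since $\opt\ge q$, the bound applies to the asymptotic ratio.
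\end{proof}

\section*{Concluding Remarks}
\begin{enumerate}
\item Theorem~\ref{thm:main} and the algorithm of \cite{BCS} differ by an additive term of $O(\log\log d)$. We do not know whether skewed instances are easier than general ones at this scale.
\item The instances of Section~\ref{sec:two} have $B=O(\log\opt)$. So unless P=NP, the factor 6 in Theorem~\ref{thm:short} cannot be replaced by anything below $\frac{600}{599}$. We have not tried to optimize either constant.
\item For $d=2$, the best asymptotic ratio on skewed instances lies between $\frac{600}{599}$ and $\frac43$, the upper bound being that of the randomized algorithm in \cite{KMS}. It would be interesting to know whether it equals the best ratio on general instances.
\end{enumerate}

\end{document}
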